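# Finding the $k$-th Largest Element of a Random-Order Stream of Unknown Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to find the approximately $k$-th largest element of a random-order stream whose length $n$ is not given. When $n$ is given, Qiao and Zhang (2025) achieve an $O(\sqrt k)$ expected rank error with $O(\log k)$ words, and exact selection with $O(\sqrt k)$ words. We show that no comparison-based algorithm can keep either guarantee without $n$, and we determine what can be achieved instead. For a large constant $C$ and $C\log k\le m\le k/C$, the optimal expected error of a comparison-based algorithm with $m$ words is
$$\Theta\left(\sqrt{k/m}\cdot\log(k/m)\right).$$
In this model, therefore, an $O(\sqrt k)$ error takes $\Theta(\log^2k)$ words, and exact selection takes $\Theta(k)$. Our algorithm is deterministic. Our lower bound holds for all $1\le m\le k/C$, charges only for stored elements, and applies even when $n$ is known up to a constant factor.

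## 1 Introduction

A stream presents $n$ distinct numbers in uniformly random order, and we want the $k$-th largest of them. Keeping the $k$ largest numbers seen so far takes $O(k)$ words. Qiao and Zhang [QZ25] showed that far less is enough. With $O(\log k)$ words they find an element whose rank is off by $O(\sqrt k)$ in expectation, and with $O(\sqrt k)$ words they find the exact answer with any fixed probability below one. The first result underlies their memory-efficient version of Kleinberg's $k$-secretary algorithm [Kle05].

These savings come with a requirement that the naive algorithm does not have. Although the bounds depend only on $k$, both algorithms take $n$ as input and plan their work backwards from the end of the stream. In the routing application that motivates [QZ25], the number of packets may not be known. A natural policy is then to forward each packet that is among the $k$ best so far, and this requires an estimate of the $k$-th largest element at all times.

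For a fixed quantile such as the median, one can do without $n$, because the median of a long prefix is close to the median of the whole stream [GM09]. A fixed rank behaves differently. Whenever the stream doubles in length, the element of rank $k$ falls to rank about $2k$. An algorithm that does not know when the stream ends must keep replacing its answer. This leads to our question:

> *Can the $k$-th largest element still be found in small memory when the length of the stream is unknown? If so, what is the best accuracy for a given amount of memory?*

### 1.1 Problem Setup

**Notations.** The stream is $s_1,s_2,\ldots,s_n$. We write $\mathrm{Rank}_t(x)=|\{i\le t:s_i\ge x\}|$, with the convention $\mathrm{Rank}_t(-\infty)=t+1$. The *final rank* of $x$ is $R(x)=\mathrm{Rank}_n(x)$.

**Problem 1 (Quantile estimation with unknown length).** The algorithm is given $k$ and reads a uniformly random permutation of $n\ge k$ distinct numbers. It learns $n$ only when the stream ends. It then outputs a stream element $x^*$ and incurs the error $|R(x^*)-k|$.

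The expected error of an algorithm is taken at the worst $n$. Since the algorithm cannot tell where the stream will end, its guarantee holds after every prefix of length at least $k$.

**Memory model.** As in [QZ25], a word holds one stream element or one integer of magnitude $\mathrm{poly}(n)$. A *comparison-based* algorithm accesses elements only by comparing those it currently holds, including the one that has just arrived. An element that is not stored can never be compared or output again. Our lower bound limits only the number of elements stored between arrivals. All other memory, computation and randomness are free.

### 1.2 Our Results

Our first result is an algorithm whose error and number of words do not depend on $n$.

**Theorem 1.** *For all integers $k\ge2$ and $\ln k\le m\le k/2$, there is a deterministic comparison-based algorithm for Problem 1 that always uses $O(m)$ words and has expected error $O(\sqrt{k/m}\cdot\log(k/m))$ for every $n\ge k$.*

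**A matching lower bound.** The logarithmic factor is necessary, even given a rough estimate of $n$.

**Theorem 2.** *There are constants $c,C>0$ such that the following holds for all $m\ge1$, $k\ge Cm$ and $N\ge4k$. For every randomized comparison-based algorithm for Problem 1 that stores at most $m$ elements, there is a length $n\in[N/2,3N]$ on which its error exceeds $c\sqrt{k/m}\cdot\ln(k/m)$ with probability at least $9/10$. The algorithm may depend on $N$.*

The two theorems together give the trade-off.

**Corollary 1.** *For a large constant $C$ and $C\log k\le m\le k/C$, the optimal expected error of a comparison-based algorithm for Problem 1 with $m$ words is $\Theta(\sqrt{k/m}\cdot\log(k/m))$. In particular, for comparison-based algorithms:*

1. *With $C\log k$ words, the optimal expected error is $\Theta(\sqrt{k\log k})$.*
2. *An $O(\sqrt k)$ expected error is achievable with $O(\log^2k)$ words and requires $\Omega(\log^2k)$.*
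3. *Returning the exact answer with probability above $1/10$ for every $n$ takes $\Theta(k)$ words.*

The upper bound in the last item is the naive algorithm. We do not determine the optimal error for $m=o(\log k)$, and we prove no lower bound for algorithms that compute with the numerical values of the elements.

### 1.3 Related Work

**Selection in random order.** Munro and Paterson [MP80] showed that exact one-pass median selection takes $\Theta(\sqrt n)$ stored elements. Guha and McGregor [GM09] found an element of rank $k\pm O(\sqrt k\cdot\mathrm{polylog}\,n)$ with $O(1)$ words. They also handled unknown lengths for a fixed quantile; see the discussion in [MMS14]. McGregor and Valiant [MV12] reduced the error for the median to $n^{1/3+o(1)}$. The closest work is [QZ25], whose bounds depend on $k$ alone. From these papers we take the idea of narrowing an interval by testing one of its elements against later arrivals.

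**Sketches for arbitrary order.** Relative-error sketches [CKL+23, GSWY25] work for any arrival order and do not need $n$. They give error $\varepsilon k$ using $1/\varepsilon$ times polylogarithmically many elements. Their guarantee with $m$ words is thus no better than order $k/m$, and reaches $O(\sqrt k)$ only with order $\sqrt k$ words or more. We know of no better earlier bound for Problem 1. Storing elements more densely near the rank of interest is familiar from targeted quantile summaries [CKMS05]. Comparison-based lower bounds for adversarial order appear in [CV20].

**Perturbation arguments.** Our lower bound is a Cramér–Rao type argument with a logarithmic perturbation. Such perturbations are classical in proofs of the Mermin–Wagner theorem [MW66]. Richthammer [Ric07] used configuration-dependent shifts and their Jacobians to handle hard constraints in that setting. We use no result from these works, and our proofs are self-contained apart from standard probabilistic tools.

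## 2 Proof Overview

This section is informal. Write $L=\log(k/m)$.

### 2.1 An Algorithm via Repeated Splitting

The rank of a stored element only increases, so stored elements drift towards rank $k$ and then past it. Consider two stored elements that are $w$ ranks apart and $d$ ranks short of $k$. Before this *gap* reaches rank $k$, about $wd/k$ new elements land inside it.

We split the gap when $d\approx\mu w$, for a parameter $\mu$. We pick a new element in the gap and compare it with the next $h\approx\mu w^2/k$ arrivals there. Interpolation then gives its rank up to an error of
$$w/\sqrt h\approx\sqrt{k/\mu},$$
which does not depend on $w$. There are $O(L)$ scales of $w$, with $O(\mu)$ gaps at each, so we can afford $\mu\approx m/L$. If the errors from different scales add in quadrature, the total is $\sqrt{Lk/\mu}\approx L\sqrt{k/m}$.

### 2.2 A Few Technical Details

**Stopping errors from accumulating.** The stream is arbitrarily long, so the splitting must regularly restart from exact ranks. We obtain these from elements that were once among the top $m$.

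**Selection bias.** Which gap contains rank $k$ at the end depends on the same randomness as the interpolation errors. These errors are therefore not independent and centered. We follow a piecewise-linear interpolation from estimated ranks to true ranks, evaluated at $k$. Its increments form a martingale up to a small bias.

**The last scale.** Very small gaps receive too few arrivals to be split reliably. We stop slightly early and store $O(L)$ arrivals in each of the last gaps.

### 2.3 A Lower Bound via a Logarithmic Perturbation

Place the elements on a line with density about one, and let $\zeta$ be the location of the target. Suppose we move each element at location $y$ by $\varepsilon\varphi(y-\zeta)$, where $\varphi$ is a truncated logarithm of height $\Theta(L)$. An algorithm that stores elements at $y$ and $y+s$ can notice this by counting the arrivals between them. It gains information at rate
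$$\varepsilon^2\big(\varphi(y+s-\zeta)-\varphi(y-\zeta)\big)^2/s.$$
For the logarithm, the integral of this rate over $\zeta$ is $O(\varepsilon^2)$ *for every $s$*.

When $n$ is unknown, $\zeta$ is spread over a range of length $\Theta(k)$. Hence $m$ stored elements collect only $O(\varepsilon^2m/k)$ information on average, however they are spaced. We can take $\varepsilon\approx\sqrt{k/m}$, which moves the output by $L\sqrt{k/m}$ without being noticed.

The proof must also handle adaptivity, elements that are stored only briefly, and the difference between locations and ranks. It does so by working in short windows of the line and short blocks of time.

## 3 Quantile Estimation Without the Stream Length

In this section we prove Theorem 1.

### 3.1 The Algorithm

Let $C_0$ be a large constant, and set
$$G=\left\lceil \frac km\right\rceil,\quad \ell=\lceil C_0\ln G\rceil,\quad W=8\ell G,\quad \mu=\left\lfloor\frac{k}{4W}\right\rfloor,\quad w_*=100\ell\lceil\sqrt W\rceil,\quad h(w)=\left\lfloor\frac{w^2}{10^4W}\right\rfloor .$$
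After multiplying $m$ by a constant, we may assume $m\ge128C_0\ln k$. We may also assume that $G$ exceeds a large constant depending on $C_0$, since otherwise we can store the $k$ largest elements. Then
$$m\le k/8,\qquad \ell\le\sqrt W,\qquad 48w_*\le W\le\min\{k/4,G^2\},\qquad k/(8W)\le\mu\le m/\ell,$$
and $\ell^2\le h(w)\le w/10^4$ whenever $w_*\le w\le W$. The constants in bounds of the form $e^{-\Omega(\ell)}$ will not depend on $C_0$.

**Landmarks.** The algorithm keeps a list of the $m$ largest elements seen so far. An element that ever enters this list is a *record*. Every $\ell$-th element pushed out of the list becomes a *landmark*, and $-\infty$ is a landmark from the start. Landmarks are produced in increasing order of value.

The algorithm stores the $m$ most recent landmarks and their exact ranks. It can do so because an element has rank $m+1$ at the moment it is pushed out.

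**Gaps.** A *gap* consists of two endpoints $a>b$, two integer counters $\rho(a)<\rho(b)$, and a fixed integer *weight* $w$. The counter $\rho(x)$ estimates the rank of $x$ and increases by one whenever an element larger than $x$ arrives. An arrival is *in* the gap if it lies between $a$ and $b$. On each arrival, the algorithm first updates all ranks and counters, and then applies the following rules.

1. **Creating a root.** Suppose a stored landmark $b$ reaches rank $k-\mu W$. Let $a$ be the next larger landmark, if there is one, and let $w$ be the difference of their current ranks. If $w_*\le w\le W$, create the *root* gap $(a,b)$ with weight $w$ and with counters equal to the exact ranks.

2. **Becoming due.** A gap becomes *due* once $\rho(b)\ge k-\mu w$. It processes the subsequent arrivals in it by Rule 3 or Rule 4.

3. **Leaves.** A gap with $w<w_*$ is a *leaf*. Once due, it stores its next $\ell$ arrivals.

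4. **Splitting.** A due gap with $w\ge w_*$ runs *trials* on consecutive blocks of its arrivals. Let $h=h(w)$.
   - A trial stores its first arrival $x$ and counts the rank of $x$ among its arrivals.
   - If this rank is outside $[\ell/3,2\ell/3]$ after $\ell$ arrivals, the trial is aborted and a new one starts.
   - Otherwise the trial *passes* and continues until it has $h$ arrivals. Let $j$ be the rank of $x$ among them, and let $f=j/(h+1)$.
   - If $f\notin[1/4,3/4]$, delete the gap. Otherwise set
   $$\rho(x)=\rho(a)+\lfloor f\cdot(\rho(b)-\rho(a))\rfloor,$$
   and replace the gap by its *children* $(a,x)$ and $(x,b)$, with weights $\lfloor fw\rfloor$ and $w-\lfloor fw\rfloor$.

5. **Deleting.** Delete a gap when $\rho(a)>k$. Also delete an unsplit root when its lower landmark stops being stored.

Note that the weight of a child lies in $[w/5,4w/5]$.

**Output.** When the stream ends, check the following two conditions:

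- Two consecutive stored landmarks have ranks $A\le k<B$ with $B-A\le W$.
- Some leaf $(a,b)$ with $\rho(a)\le k<\rho(b)$ has stored $\ell$ arrivals.

If both hold, let $\theta=(k-\rho(a))/(\rho(b)-\rho(a))$, and output the $\max\{1,\lceil\theta\ell\rceil\}$-th largest of those $\ell$ arrivals. Otherwise, output the stored landmark with the largest rank not exceeding $k$, or the maximum of the stream if there is no such landmark.

### 3.2 Overview of the Analysis

Fix $n\ge k$. Let $A\le k<B$ be the final ranks of the two consecutive landmarks around rank $k$, with $A=1$ if no landmark has final rank at most $k$. We say that an *overflow* occurs if the landmark of final rank $B$ is no longer stored at the end. Without an overflow, the gaps between these two landmarks evolve exactly as if all landmarks were stored. We define the following objects for that idealized run.

**The path.** Let $\rho_n(x)$ be the final value of the counter of $x$, had it been maintained until the end. For a gap $v=(a,b)$ with $\rho_n(a)\le k<\rho_n(b)$, put
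$$S=R(b)-R(a),\qquad \hat S=\rho_n(b)-\rho_n(a),\qquad \theta=\frac{k-\rho_n(a)}{\hat S},\qquad \Phi(v)=R(a)+\theta S-k.$$
Thus $\Phi(v)$ is the error of linear interpolation in $v$. It is zero for a root.

Such a gap, of weight $w$, is *sound* if:

- **(S1)** Both $S$ and $\hat S$ lie in $[w/2,50w]$.
- **(S2)** At its creation, $\rho(b)\le k-\mu w$. Moreover, at least $w^2/(5000W)$ elements arrive in it between becoming due and its *deadline*, the moment at which $\rho(b)$ reaches $k-\mu w+\lfloor\mu w/5\rfloor$.

Let $v_0$ be the root between the ranks $A$ and $B$, if it is created. We say that $v_i$ *splits on time* if it is sound, it is not a leaf, one of its first $\ell$ trials passes, and that trial gives $f\in[1/4,3/4]$. In that case, $v_{i+1}$ is the child whose final counters satisfy $\rho_n(a)\le k<\rho_n(b)$. Otherwise the path ends at $v_i$.

Weights shrink by a factor of at least $5/4$ along the path, so it has at most $\ell$ gaps. Let $\Delta_i=\Phi(v_{i+1})-\Phi(v_i)$ if $v_{i+1}$ exists, and $\Delta_i=0$ otherwise.

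**Revealing the randomness.** If $v_i$ exists, let $\mathcal F_i$ reveal:

- the final ranks of its endpoints and its creation time;
- the position and final rank of every element not strictly between its endpoints;
- the relative order of the elements between its endpoints that arrived by its creation.

If $v_i$ does not exist, let $\mathcal F_i$ reveal everything.

These data determine the run up to the creation of $v_i$, and all later values of the counters of $v_i$ and its ancestors. So they determine that $v_i$ is the $i$-th gap on the path, whether it is sound, and the values $S,\hat S,\theta,\Phi(v_i)$. They also determine the data of $\mathcal F_{i-1}$, so $(\mathcal F_i)$ is a filtration.

Given $\mathcal F_i$, all permutations consistent with the data are equally likely. Hence **the $S-1$ elements inside $v_i$ are ordered like independent uniform variables, conditioned only on the relative order of those that arrived by its creation.** For independent uniform variables, conditioning on the relative order within disjoint blocks does not change the joint law of the blocks' sets of values. We use this fact in each application of Lemma 2 below.

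### 3.3 The Analysis

We begin with the memory bound.

**Lemma 1.** *The algorithm always uses $O(m)$ words.*

*Proof.* The list, the landmarks and the unsplit roots take $O(m)$ words. For the other gaps, call $\rho(b)-\rho(a)$ the *length* and $d=k-\rho(b)$ the *distance*. Lengths never decrease and distances never increase. By induction, the length of a gap is at least its weight, and the intervals $[\rho(a),\rho(b))$ of the current gaps are disjoint.

Suppose a gap of length $\lambda$ and weight $w\le\lambda$ splits. Each child has length at least $\lambda/5$, and distance at most $\mu w+\lambda\le2\mu\lambda$. So every non-root gap always has length at least $\max\{w_*/5,\ d/(10\mu)\}$. It also satisfies $\rho(a)\le k$ and $d\le2\mu W$.

It follows that $O(\mu)$ non-root gaps have $d\le\mu w_*$, and $O(\mu)$ have $d$ in each of the $O(\ell)$ dyadic ranges above that. Every due leaf is in the first group. The total is $O(\mu\ell)=O(m)$ words. ∎

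The next two lemmas are proved in Appendix A.

**Lemma 2.** *Let $x$ be the $j$-th largest of $q$ independent uniform variables, and let $f=j/(q+1)$. Let $Z$ count how many of $z$ further independent uniform variables exceed $x$. Then $\mathbb E Z=fz$ and $\mathrm{Var}\,Z\le z/4+z^2/(4q)$. For $z\ge1$ and $\lambda>0$,*
$$\Pr[|Z-fz|>\lambda]\le2e^{-q\lambda^2/(2z^2)}+2e^{-\lambda^2/(2z)}.$$

For the second lemma, generate the random order by giving the elements independent uniform arrival times in $[0,1]$. Let $N(I,J)$ count the elements with final rank in $I$ and arrival time in $J$.

**Lemma 3.** *With probability $1-O(W^3)e^{-\Omega(\ell)}$, we have*
$$|I||J|/4\le N(I,J)\le4|I||J|$$
*for every interval $J\subseteq[0,1]$ of length at least $W^{-1/2}$ and every set $I$ of the following two kinds: the set $\{1,\ldots,\min\{2k,n\}\}$, or a set of at least $\ell\sqrt W$ consecutive ranks in $[k-W,k+W]\cap[1,n]$.*

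Next we show that the landmarks provide a good starting point.

**Lemma 4.** *The following hold.*

1. *For integers $2\ell G\le u\le k/2$, we have $\Pr[k-A\ge u]\le e^{-u/(8G)}$.*
2. *With probability $1-e^{-\Omega(\ell)}$, $A$ is the rank of a landmark and $48w_*\le B-A\le W$.*
3. *An overflow has probability at most $k^{-2}$.*

*Proof.* The element of final rank $r$ is a record exactly when it is among the first $m$ to arrive of the elements of final ranks $1,\ldots,r$. Its arrival position among these $r$ elements is uniform, and these positions are independent for different $r$, as in Rényi's theory of records [Rén62]. So the elements are records independently, with probabilities $\min\{1,m/r\}$. Among any $\ell$ consecutive records of final rank above $m$, one is a landmark.

For part 1, the expected number of records with rank in $(k-u,k]$ is at least $u/G\ge2\ell$. If $k-A\ge u$, there are fewer than $\ell$ of them, and a Chernoff bound gives the claim.

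For part 2, part 1 gives $k-A<W/2$ except with probability $e^{-\ell/2}$. If $k+W/2>n$, then $B\le n+1\le k+W/2$. Otherwise, the ranks in $(k,k+W/2]$ contain at least $2\ell$ records in expectation, so $B\le k+W/2$ except with probability $e^{-\ell/4}$.

Two consecutive landmarks have $\ell-1$ records between them. The expected number of records within $48w_*$ ranks of $k$ is $O(w_*/G)$, which is at most $1$ for large $G$. So $B-A<48w_*$ has probability at most $1/(\ell-1)!$.

For part 3, an overflow requires at least $m\ell/2$ records of final rank at most $k$. Their expected number is at most $m(1+\ln G)\le m\ell/12$. A Chernoff bound gives probability at most $2^{-m\ell/2}\le k^{-2}$. ∎

We now analyze a single split. If $v_i=(a,b)$ splits on time at $x$, define
$$\xi=R(x)-R(a)-fS,\qquad \hat\xi=\rho_n(x)-\rho_n(a)-f\hat S.$$

**Lemma 5.** *Condition on $\mathcal F_i$, and suppose that $v_i$ is sound with weight $w\ge w_*$. Let $h=h(w)$.*

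1. *With probability $1-e^{-\Omega(\ell)}$, the gap splits on time, before its deadline has passed, and $|\xi|,|\hat\xi|\le h^{-1/4}w$.*
2. *We have $\mathbb E[\Delta_i^2]=O(W)$ and $|\mathbb E[\Delta_i]|=O(\sqrt W/\ell)$.*

*Proof.* Trials pass independently, each with probability at least $1/4$. So one of the first $\ell$ passes except with probability $(3/4)^\ell$. That trial ends within $\ell^2+h\le2h$ arrivals, which meets the deadline by (S2).

Suppose its element $x$ has rank $j_0\in[\ell/3,2\ell/3]$ among its first $\ell$ arrivals. Lemma 2 with $q=\ell$, $z=h-\ell$ and $\lambda=h/20$ gives $|f-j_0/(\ell+1)|\le1/20$, except with probability $e^{-\Omega(\ell)}$. This implies $f\in[1/4,3/4]$.

**The two deviations.** Condition further on the relative order within each trial, for an outcome in which $v_i$ splits on time. This fixes $f$, and also the number $y$ of elements that arrive between $a$ and $b$ after the split. Let $Y$ of these $y$ elements exceed $x$. Among the $S-1-h$ elements of the gap outside the passing trial, let $Z$ exceed $x$. Since $j=f(h+1)$,
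$$\xi=Z-f\cdot(S-1-h),\qquad \hat\xi=Y-fy-r,$$
where the rounding term $r\in[0,1)$ is fixed by the conditioning.

Lemma 2 applies to both $Z$ and $Y$, with $q=h$ and $z\le50w$. Taking $\lambda=h^{-1/4}w/2$ and using $\ell^2\le h\le w$ proves part 1. The lemma also gives
$$\mathbb E\xi=0,\qquad|\mathbb E\hat\xi|\le1,\qquad\mathbb E\xi^2,\ \mathbb E\hat\xi^2=O(w^2/h)=O(W).\tag{1}$$

**The increment.** Let $X=R(x)-R(a)$ and $p=(\rho_n(x)-\rho_n(a))/\hat S$. If $\theta<p$, the path enters $(a,x)$, and
$$\Delta_i=\frac\theta pX-\theta S.$$
Otherwise it enters $(x,b)$, and
$$\Delta_i=X+\frac{\theta-p}{1-p}(S-X)-\theta S.$$
In both cases,
$$\Delta_i=\gamma(p)\,U,\qquad\text{where}\quad\gamma(p)=\min\left\{\frac\theta p,\frac{1-\theta}{1-p}\right\}\in[0,1],\qquad U=X-pS=\xi-\frac S{\hat S}\,\hat\xi.$$
By (S1) and (1), we have $|\mathbb EU|\le100$ and $\mathbb EU^2=O(W)$. This bounds $\mathbb E\Delta_i^2$.

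The function $\gamma$ is $8$-Lipschitz on $[1/8,7/8]$ and takes values in $[0,1]$. Since $f\in[1/4,3/4]$, it follows that $|\gamma(p)-\gamma(f)|\le8|p-f|$ for all $p\in(0,1)$. Moreover $p-f=\hat\xi/\hat S$, so $\mathbb E(p-f)^2=O(W/w^2)=O(1/\ell^2)$. By Cauchy–Schwarz,
$$|\mathbb E\Delta_i|\le\gamma(f)|\mathbb EU|+8\sqrt{\mathbb E(p-f)^2\cdot\mathbb EU^2}=O(1+\sqrt W/\ell)=O(\sqrt W/\ell).$$
For all other outcomes of the trials, $\Delta_i=0$. Averaging over the outcomes proves part 2. ∎

**Lemma 6.** *With probability at least $1-G^{-2}$, we have $B-A\le W$ and the path ends at a sound leaf.*

*Proof.* Assume the events of Lemma 3 and Lemma 4(2), and the event of Lemma 5(1) for every sound non-leaf gap on the path. They hold together with probability $1-O(W^3)e^{-\Omega(\ell)}$, which is at least $1-G^{-2}$ for large $C_0$. It suffices to show that $v_0$ exists and that every gap on the path is sound.

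**The root.** When the upper landmark is produced, the lower one has rank at most $m+1+W<k-\mu W$. So Rule 1 is applied to this pair later. At that moment, at least $3k/4-1$ elements of final rank at most $2k$ have arrived. By Lemma 3, at most $2k/3$ such elements arrive in $[0,1/12]$, so the time is at least $1/12$.

Applying Lemma 3 to the ranks between $A$ and $B$ shows that the current rank difference $w_0$ satisfies
$$w_*\le(B-A)/48\le w_0\le B-A\le W.$$
Thus $v_0$ is created, with $\rho(b)\le k-\mu w_0$ and $S/w_0=\hat S/w_0\in[1,48]$.

**Condition (S1).** Suppose a sound gap of weight $w$ splits, and put $\varepsilon=h(w)^{-1/4}$. For a child with parameters $S'$ and $w'$, we have $|S'-(S/w)w'|\le\varepsilon w+50$. Since $w'\ge w/5$, this gives $|S'/w'-S/w|\le6\varepsilon$. The same bound holds for $\hat S$.

Along the path, the weights of the gaps that split decrease geometrically and are at least $w_*$. So their values of $\varepsilon$ sum to $O(\ell^{-1/2})$, which is at most $1/12$ for large $\ell$. Both ratios therefore stay in $[1/2,50]$.

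**Condition (S2).** A parent of weight $w$ splits while $\rho(b)\le k-4\mu w/5$. Its children have weights at most $4w/5$, so they satisfy the first part of (S2).

Now take any gap on the path, of weight $w\ge w_*/5$. Let $J$ be the time interval from when it becomes due until its deadline. During $J$, at least $\mu w/6$ elements of final rank at most $2k$ arrive.

Put $\delta=w/(400W)$, so that $\delta\ge W^{-1/2}$. By Lemma 3, an interval of length $\delta$ contains at most $8k\delta\le0.16\,\mu w<\mu w/6$ such elements. Hence $|J|\ge\delta$. By (S1), the gap contains $S-1\ge w/3\ge\ell\sqrt W$ elements. By Lemma 3 again, at least $(w/3)\delta/4\ge w^2/(5000W)$ of them arrive during $J$. ∎

**Proof of Theorem 1.** Lemma 1 gives the memory bound. For the error, write $\Delta_i$ as its conditional mean given $\mathcal F_i$ plus a martingale difference. There are at most $\ell$ terms, so Lemma 5(2) gives
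$$\mathbb E\Big(\sum_i\Delta_i\Big)^2\le2\ell\cdot O(W)+2\big(\ell\cdot O(\sqrt W/\ell)\big)^2=O(\ell W).$$

Suppose the path ends at a sound leaf $v_i=(a,b)$, and condition on $\mathcal F_i$. By (S2), the leaf stores $\ell$ arrivals. Let $x$ be the $j$-th largest of them, where $j=\max\{1,\lceil\theta\ell\rceil\}$. Then
$$R(x)-k=\Phi(v_i)+\big(R(x)-R(a)-\theta S\big),$$
and $\Phi(v_i)$ is the sum of the increments along the path. We have $|j/(\ell+1)-\theta|\le1/\ell$ and $S\le50w_*$. So Lemma 2 bounds the second moment of the last term by $O(w_*^2/\ell)=O(\ell W)$.

On the event of Lemma 6, and without an overflow, the algorithm outputs this $x$. These outcomes contribute $O(\sqrt{\ell W})$ to the expected error.

In all outcomes, the output rule guarantees an error of at most $\max\{W,k-A\}$ without an overflow, and at most $k$ with one. By Lemmas 4 and 6, the remaining outcomes contribute at most
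$$WG^{-2}+\mathbb E\big[(k-A)\mathbf 1\{k-A\ge W\}\big]+k\cdot k^{-2}\le2+O(We^{-\ell})+ke^{-m/48}=O(1).$$
Finally, $\sqrt{\ell W}=\ell\sqrt{8G}=O(\sqrt{k/m}\cdot\log(k/m))$. ∎

## 4 A Lower Bound for Comparison-Based Algorithms

In this section we prove Theorem 2. The notation is independent of Section 3. For a small constant $c_0\in(0,1)$, set
$$G=\frac k{8m},\qquad g=G^{2/3},\qquad\tau=G^{-1/2},\qquad D=c_0\sqrt G\ln G,\qquad D'=D+40\sqrt G+2.$$
We take $G$ larger than a suitable constant, so in particular $D'\le g$. All $o(1)$ terms are as $G\to\infty$.

### 4.1 From Ranks to Locations

Take a Poisson process of unit intensity on $[0,\infty)^2$. The coordinates of a point are its *time* and its *key*. The points with key at most $N$ form the stream, in order of time, and a smaller key means a larger element.

Stopping at time $t$ gives a random-order stream of length $\mathrm{Poisson}(Nt)$. Let $X_t$ be the key of the output if the stream ends at time $t$. The algorithm does not know $t$, so all these outputs come from prefixes of a single run. Let $N_t(y)$ count the points with time at most $t$ and key at most $y$.

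A *window* is an interval of keys $(a,a+G)$, where $a\in[k/4,2k]$ is a multiple of $G/8$. There are $O(m)$ windows, and each key lies in at most eight of them. Define
$$z_a(t)=a+\frac{k-N_t(a)}t.$$
This predicts the key of rank $k$ using only points outside the window. We call window $a$ *active* at time $t$ if $[z_a(t),z_a(t)+1]$ is contained in $Z_a=[a+G/4,\ a+3G/4]$.

**Lemma 7.** *Fix $t\in[1,2]$. With probability at least $0.98$, there is an active window $a$ such that every element whose rank at time $t$ is within $D$ of $k$ has its key within $D+40\sqrt G$ of $z_a(t)$.*

*Proof.* Let $r_0=k-\lfloor tG/2\rfloor$, and let $y_0$ be the key of rank $r_0$ at time $t$. By Chebyshev's inequality, $y_0\in[k/4,3k/2]$ with probability $1-O(1/k)$. The keys after $y_0$ form a fresh Poisson process of rate $t$. By Kolmogorov's inequality, with probability at least $0.99$,
$$|N_t(y)-r_0-t(y-y_0)|\le20\sqrt G\qquad\text{for all }y\in[y_0,y_0+2G].\tag{2}$$

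Let $a$ be the first multiple of $G/8$ that is at least $y_0$. Put $y^*=y_0+(k-r_0)/t$, which lies in $[y_0+G/2-1,\ y_0+G/2]$. By (2), $|z_a(t)-y^*|\le20\sqrt G$, so window $a$ is active.

Also by (2), every element of rank within $D$ of $k$ has its key in $[y_0,y_0+2G]$, and this key is within $D+20\sqrt G$ of $y^*$. ∎

### 4.2 Perturbing the Keys

Our perturbation is the truncated logarithm
$$\varphi(u)=\ln\frac{G/4}{\min\{\max\{|u|,g\},\,G/4\}}.$$
It vanishes outside $[-G/4,G/4]$ and satisfies $|\varphi'|\le1/g$. On $[-g,g]$ it equals $\Lambda=\ln(G/(4g))=\Theta(\ln G)$. The next lemma is proved in Appendix A.

**Lemma 8.** *We have $\int\varphi'^2\le2/g$. For an absolute constant $C_1$ and every $s>0$,*
$$\int_{\mathbb R}\left(\frac{\varphi(u+s)-\varphi(u)}s\right)^2du\le\min\left\{\frac2g,\frac{C_1}s\right\}.$$

Fix a window $a$ and a center $\zeta\in Z_a$. Call the times $0,\tau,2\tau,\ldots$ in $[0,2]$ *checkpoints*, and call the interval between two consecutive checkpoints a *block*. The *pins* of a block are the elements of the window that the algorithm stores at its start or at its end.

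For each block, let $\psi$ be the piecewise-linear function that agrees with $\varphi(\cdot-\zeta)$ at the keys of its pins and at the two ends of the window. It vanishes at both ends, and $|\psi'|\le1/g$. For an element $i$ of the window with key $y_i$ that arrives in this block, define
$$\sigma_i=\begin{cases}\varphi'(y_i-\zeta)&\text{if $i$ is stored at the end of the block,}\\ \psi'(y_i)&\text{otherwise.}\end{cases}$$
Let $I_a(\zeta)=\sum_i\sigma_i^2$, where the sum runs over the arrivals in all blocks.

Let $\mathcal O_a$ consist of the random bits of the algorithm and all points with keys outside the window. Put
$$Q_a(\zeta)=\mathbb E[I_a(\zeta)\mid\mathcal O_a]+2\tau/g.$$

**Lemma 9.** *For every $t\in[1,2]$ and $\zeta\in Z_a$,*
$$\Pr\big[|X_t-\zeta|<D'\mid\mathcal O_a\big]\le\frac{D'}\Lambda\sqrt{Q_a(\zeta)}.$$

*Proof.* Consider the blocks completed by time $t$, together with the partial block from the last checkpoint before $t$ up to $t$. The *list* of a block consists of the window elements that are stored at its start or arrive during it.

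Condition on $\mathcal O_a$, on the arrival times of the window elements up to $t$, and on the relative order within each list. Every comparison between two window elements takes place within one list. So this conditioning determines the entire run, including the lists, the pins and the identity of the output. The vector $y$ of keys of the window elements is then uniform on the polytope $P$ defined by the orders of the lists. We may assume that the output is in the window, since otherwise $|X_t-\zeta|\ge G/4>D'$.

**A bijection of the polytope.** Call an element *marked* if it is stored at a checkpoint up to time $t$, or if it arrives in the partial block. The output is marked. In a completed block, the marked elements of the list are exactly the pins. For arrivals in the partial block, we use $\sigma_i=\varphi'(y_i-\zeta)$ in this proof.

For $|\varepsilon|<g$, define $T_\varepsilon$ on $P$ as follows:

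- A marked key $y_i$ moves to $y_i+\varepsilon\varphi(y_i-\zeta)$.
- An unmarked key $y_i$ moves to $y_i+\varepsilon\psi(y_i)$, where $\psi$ belongs to the block in which $i$ arrives.

All keys in the list of a completed block are moved by the same increasing bijection $\mathrm{id}+\varepsilon\psi$ of the window. All keys in the last list are moved by $\mathrm{id}+\varepsilon\varphi(\cdot-\zeta)$. Hence $T_\varepsilon$ maps $P$ into $P$.

It is also a bijection of $P$. To invert it, first invert the map on the marked keys, and then invert the affine map between each pair of adjacent pins or window ends. These operations again preserve the order of every list.

The image of a marked key depends only on that key. The image of an unmarked key depends only on that key and on marked keys. So the Jacobian matrix is triangular, with diagonal entries $1+\varepsilon\sigma_i$. Changing variables, we obtain for every bounded measurable $F$
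$$\mathbb E\Big[F(T_\varepsilon y)\prod_i(1+\varepsilon\sigma_i)\Big]=\mathbb E[F(y)].\tag{3}$$

**Two consequences.** Take $F=1$ in (3). The coefficient of $\varepsilon^2$ gives $\mathbb E\sum_{i<j}\sigma_i\sigma_j=0$, and therefore
$$\mathbb E\Big(\sum_i\sigma_i\Big)^2=\mathbb E\sum_i\sigma_i^2.$$

Next, let $F$ be $X_t-\zeta$ truncated to $[-D',D']$, and differentiate (3) at $\varepsilon=0$. The output is marked, and $\varphi=\Lambda$ on $[-D',D']$. So
$$\Lambda\cdot\Pr[|X_t-\zeta|<D']=-\mathbb E\Big[F\sum_i\sigma_i\Big]\le D'\sqrt{\mathbb E\sum_i\sigma_i^2}.$$

Finally, average over everything except $\mathcal O_a$, using Jensen's inequality. The completed blocks contribute at most $I_a(\zeta)$ to $\sum_i\sigma_i^2$. The partial block contributes at most $\tau\int\varphi'^2\le2\tau/g$ in expectation. ∎

The memory bound enters only through the next lemma.

**Lemma 10.** $\displaystyle\sum_a\mathbb E\int_{Z_a}Q_a(\zeta)\,d\zeta=O(m)$.

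*Proof.* Fix a window. Let $M_{a,j}$ be the number of its elements stored at checkpoint $j$, and let $M_a=\sum_jM_{a,j}$. The pins do not depend on $\zeta$, so we can integrate each $\sigma_i^2$ separately. By Lemma 8:

- An element stored at the end of its block contributes at most $2/g$. There are at most $M_a$ such elements.
- Any other element lies between two adjacent pins or window ends, at some distance $s$ from each other. It contributes at most $\min\{2/g,C_1/s\}=O(1/\max\{s,g\})$.

Cover the window by $\lceil G/g\rceil$ cells of length $g$. The number of arrivals in one cell during one block is Poisson with mean at most $\tau g=G^{1/6}$. Except with probability $\exp(-\Omega(G^{1/6}))$, all these numbers are at most $2\tau g$.

In that case, every interval of length $s$ receives at most $6\tau\max\{s,g\}$ arrivals per block. So each interval between adjacent pins contributes $O(\tau)$ per block, however the pins were chosen. The block ending at checkpoint $j$ has at most $M_{a,j-1}+M_{a,j}+1$ such intervals.

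In the exceptional case, the integral is at most $2/g$ times the number of elements in the window, which is $\mathrm{Poisson}(2G)$. By Cauchy–Schwarz, this case contributes $o(1)$ in expectation.

There are at most $2/\tau$ blocks, and $1/g\le\tau$. Also, the term $2\tau/g$ in $Q_a$ integrates to $G\tau/g=o(1)$. Hence
$$\mathbb E\int_{Z_a}Q_a(\zeta)\,d\zeta=O(\tau\,\mathbb EM_a+1).$$
At each checkpoint, $\sum_aM_{a,j}\le8m$, so $\sum_aM_a=O(m/\tau)$. Summing over the $O(m)$ windows proves the lemma. ∎

### 4.3 Proof of Theorem 2

It remains to average over the unknown stopping time. For $\zeta\in Z_a$, let
$$p_a(\zeta)=\big|\{t\in[1,2]:z_a(t)\le\zeta\le z_a(t)+1\}\big|,$$
where $|\cdot|$ denotes Lebesgue measure.

**The prediction moves quickly.** Consider the first time $t\ge1$ at which $z_a(t)\le\zeta$, and suppose it is at most $2$. While $z_a(t)-a$ is positive, it decreases with $t$. Up to time $2$, each arrival with key at most $a$ decreases it by at least $1/2$. Once it is nonpositive, it stays so.

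After three more such arrivals, therefore, $z_a(t)<\zeta-1$ for all remaining $t\le2$. So $p_a(\zeta)$ is at most a sum of three independent exponential variables of rate $a\ge k/4$. This gives $\mathbb E\,p_a(\zeta)^2=O(1/k^2)$, and
$$\sum_a\mathbb E\int_{Z_a}p_a(\zeta)^2\,d\zeta=O(mG/k^2)=O(1/k).\tag{4}$$

**Put everything together.** Let $\pi(t)$ be the probability that the error is at most $D$ when the stream ends at time $t$. If $|X_t-z_a(t)|\le D+40\sqrt G$, then $|X_t-\zeta|<D'$ for every $\zeta\in[z_a(t),z_a(t)+1]$. Since $z_a(t)$ is determined by $\mathcal O_a$, Lemmas 7 and 9 give
$$\pi(t)\le0.02+\frac{D'}\Lambda\sum_a\mathbb E\left[\mathbf 1\{a\text{ is active at }t\}\int_{z_a(t)}^{z_a(t)+1}\sqrt{Q_a(\zeta)}\,d\zeta\right].$$
Integrate over $t$, and then apply Cauchy–Schwarz with (4) and Lemma 10:
$$\int_1^2\pi(t)\,dt\le0.02+\frac{D'}\Lambda\sum_a\mathbb E\int_{Z_a}p_a(\zeta)\sqrt{Q_a(\zeta)}\,d\zeta\le0.02+O\left(\frac{D'}\Lambda\sqrt{\frac mk}\right).$$
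The last term is $O(c_0+1/\ln G)$. For small $c_0$ and large $G$, the integral is thus at most $0.05$.

For every $t\in[1,2]$, the length of the stream lies in $[N/2,3N]$ with probability $1-o(1)$. If the error were at most $D$ with probability above $1/10$ for every length in this range, the integral would be at least $0.1-o(1)$. This is a contradiction. Since $D=\Omega(\sqrt{k/m}\cdot\ln(k/m))$, the theorem follows. ∎

## A Technical Lemmas

**Proof of Lemma 2.** The variable $F=1-x$ has the law $\mathrm{Beta}(j,q+1-j)$, with mean $f$ and variance at most $1/(4q)$. Given $F$, we have $Z\sim\mathrm{Binomial}(z,F)$. This gives the mean and the variance of $Z$.

Since $j-1\le qf\le j$, Hoeffding's inequality gives
$$\Pr[F>f+\varepsilon]=\Pr[\mathrm{Binomial}(q,f+\varepsilon)\le j-1]\le e^{-2q\varepsilon^2}$$
whenever $f+\varepsilon\le1$, and the probability is zero otherwise. The same bound holds for $\Pr[F<f-\varepsilon]$. Take $\varepsilon=\lambda/(2z)$, and combine this with $\Pr[|Z-zF|>\lambda/2]\le2e^{-\lambda^2/(2z)}$. ∎

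**Proof of Lemma 3.** Divide $[0,1]$ into $\lceil4\sqrt W\rceil$ cells of equal length $\eta$. Every set $I$ in the statement has at least $\ell\sqrt W$ elements. So its count in a given cell is binomial with mean $|I|\eta\ge\ell/5$. By Chernoff bounds, this count is between half and twice its mean, except with probability $2e^{-\ell/40}$. Take a union bound over the $O(W^2)$ sets and the $O(\sqrt W)$ cells.

An interval $J$ as in the statement has length at least $4\eta$. It therefore contains cells of total length at least $|J|/2$, and is covered by cells of total length at most $2|J|$. Summing the counts over these cells proves the lemma. ∎

**Proof of Lemma 8.** First, $\int\varphi'^2\le2\int_g^\infty u^{-2}\,du=2/g$. A difference quotient of $\varphi$ is an average of $\varphi'$, so Cauchy–Schwarz gives the same bound for the integral of its square.

For the other bound, $\varphi(u)$ is a $1$-Lipschitz function of $\ln|u|$. Hence
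$$\int_{\mathbb R}\big(\varphi(u+s)-\varphi(u)\big)^2du\le\int_{\mathbb R}\ln^2\left|1+\frac su\right|du=s\int_{\mathbb R}\ln^2\left|1+\frac1v\right|dv.$$
The last integral is finite, because its two singularities are logarithmic and its integrand is $O(v^{-2})$ at infinity. We take it as $C_1$. ∎
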